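\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathsf{X}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\Z}{\mathsf{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\thv}{{\theta_\star}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmax}{argmax}

\begin{document}

\title[The exact maximizing set]{The exact maximizing set of the asymptotic
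log-likelihood of a partially observed Markov chain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 60J05, 62F12; Secondary 62M05, 62M10, 94A17}
\keywords{hidden Markov models, identifiability, maximum likelihood,
observation-driven models, relative entropy rate}

\begin{abstract}
Douc, Roueff and Sim proved that the limiting log-likelihood of a partially
observed Markov chain is maximized only in the equivalence class of the true
parameter, provided that invariant distributions are unique and that the
filtering equation has a stationary solution at every wrong parameter. We
determine the maximizing set with no assumption on the kernels other than the
existence of a likelihood. For stationary ergodic data there is a most
favorable initial distribution, for which the normalized log-likelihood ratio
converges almost surely. The rate of loss is the smaller of a
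Donsker--Varadhan entropy, minimized over the stationary completions of the
data, and a rate at infinity. In a well-specified model, the maximizing set
consists of the equivalence class and of the parameters that can reproduce the
data while avoiding any compact set. This gives a necessary and sufficient
condition for the maximizing set to equal the class, and the condition can fail
for a simple ergodic hidden Markov model. For a prescribed initial
distribution, we show that a wrong parameter can be a maximizer only if its
filter loses all its mass. The earlier result is a special case.
\end{abstract}

\maketitle

\section{Introduction}

Consider a Markov chain $(X_k,Y_k)$ whose kernel $K^\theta$ depends on an
unknown parameter, and suppose that only the second component is recorded. To
prove that the maximum likelihood estimator is consistent, one usually shows
that it approaches the maximizers of the limit of the normalized
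log-likelihood, and one then identifies these maximizers. The answer one hopes
for, following Leroux \cite{Ler}, is the class $[\thv]$ of the parameters that
give the observations the same stationary law as the true parameter $\thv$.
This paper is about the identification step.

Two general methods are available. Douc, Moulines, Olsson and van Handel
\cite{DMOH} rule out a parameter of a hidden Markov model (HMM) by assuming
that its observation law is exponentially separated from the true one, and they
verify this for geometrically ergodic chains. Douc, Roueff and Sim \cite{DRS}
need no rate of convergence and treat general partially observed chains with
positive observation densities. They assume that every $K^\theta$ has a unique
invariant distribution, and that the filtering equation of every wrong
parameter, driven by the true observations, has a stationary solution which is
a function of the past. Their limiting criterion is defined through this
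solution. In applications, the solution is constructed, and related to the
likelihood, by proving that the filter forgets its initial condition. This is
done under local Doeblin conditions \cite{DM} or contraction conditions, and
later work on observation-driven and switching models also relies on forgetting
\cite{BGKW,Kra}.

The next two examples show that the hypothesis on the filter can neither be
simply deleted nor be taken for granted.

\begin{example}\label{ex:walk}
Let $\X=[0,\infty)$, $\Y=\mathbb R$ and
\begin{equation}\label{eq:walk}
X_k=(X_{k-1}+U_k-c)^+,\qquad Y_k=s(X_k)+V_k .
\end{equation}
Here $(U_k)$ and $(V_k)$ are independent i.i.d.\ sequences, $U_1$ is integrable
and centered, $V_1$ has a Lebesgue density, and $c>0$. The case $s(x)=ax$ is
the polynomially ergodic example of \cite{DRS}. Take instead a saturating
sensor, $s(x)=b+a\min(x,1)$, with $\theta=(c,a,b)$, and let $U_1$ have a
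polynomial right tail. Every kernel has a unique invariant distribution. If
$a_\star=0$, then $[\thv]=\{a=0,\ b=b_\star\}$. We shall see that the
maximizing set is $\{a+b=b_\star\}$, for every initial distribution.
\end{example}

\begin{example}\label{ex:sign}
Let $\X=\Y=\{-1,1\}$, $\theta\in(-1,1)$ and
\[
X_{k+1}=X_kY_k,\qquad
\PP(Y_{k+1}=y\mid X_{0:k+1},Y_{0:k})=\tfrac12(1+\theta X_{k+1}y).
\]
This model, in the spirit of Kaijser's example \cite{Kai}, has positive
observation densities and reaches equilibrium in two steps. Yet if $\thv=0$,
the filtering equation has no solution of the required kind at any
$\theta\neq0$.
\end{example}

Our main result, Theorem~\ref{thm:main}, holds for every kernel for which a
likelihood is defined, and for stationary ergodic data that need not come from
the model. It shows that there is a most favorable initial distribution, for
which the normalized log-likelihood ratio converges almost surely to
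\[
-\min\{H(\theta),D^\infty(\theta)\}.
\]
Here $H(\theta)$ is the smallest entropy, relative to $K^\theta$, of a
stationary process $(X_k,Y_k)$ whose second component is distributed as the
data, and $D^\infty(\theta)$ is the cost of producing the data away from all
compact sets. In a well-specified model the maximizing set is therefore exactly
\[
[\thv]\cup\Theta_\infty ,
\]
where $\Theta_\infty=\{D^\infty=0\}$. This set is described by the behavior of
the kernel over finitely many steps, and in the examples it is found without
any study of the filter. The inclusion $\Theta_\infty\subset[\thv]$ is
necessary and sufficient for every parameter outside $[\thv]$ to be rejected at
an exponential rate from every initial distribution. A second result,
Theorem~\ref{thm:filter}, concerns one prescribed initial distribution. It
replaces the stationary filter of \cite{DRS} by any filter that keeps a
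positive fraction of its mass, on average, in some compact set. Like the
theorem they extend, both results are pointwise in $\theta$. We do not address
the uniformity in $\theta$ that the other step of a consistency proof requires.

Several ideas are borrowed. Averaging the filter to obtain an invariant
distribution is the idea of \cite{DRS}, and our upper bound on the likelihood
is a form of the separation argument of \cite{DMOH}. The lower bound uses the
duality between log-optimal tests and reverse information projections
\cite{LGH,LRR}. For i.i.d.\ hypotheses, the corresponding optimal growth rate
was found by Ram and Ramdas \cite{RR}, and an almost sure version is proved by
Degenne and Serr\'e \cite{DS} with the covering argument that we use for
Lemma~\ref{lem:cover}. To make the initial distribution independent of the data
we use the universal densities of D\k{e}bowski \cite{Deb}, in a way related to
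Ryabko's construction of mixture predictors \cite{Rya}. The entropy is that of
Donsker and Varadhan \cite{DV}. Variational formulas over joinings with the
data are known for Gibbs models on mixing subshifts of finite type \cite{MMN},
and $D^\infty$ is an analogue of the entropy at infinity of countable Markov
shifts \cite{ITV}.

Section~\ref{sec:general} contains the setting and the two theorems.
Section~\ref{sec:hmm} applies them to HMMs and to Example~\ref{ex:walk}, and
Section~\ref{sec:od} to observation-driven models and to
Example~\ref{ex:sign}. Three lemmas are proved in Appendix~\ref{sec:app}.

\section{A general description of the maximizing set}\label{sec:general}

\subsection{General setting and notation}

Let $\X$ and $\Y$ be Borel spaces, each equipped with a Polish topology that
generates its $\sigma$-field. Set $\Z=\X\times\Y$, $Z_k=(X_k,Y_k)$ and
$y_{i:j}=(y_i,\dots,y_j)$. All functions are measurable. We write $\mu f$ for
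$\int f\,\dd\mu$ and $\|\mu-\mu'\|=\sup_A|\mu(A)-\mu'(A)|$. We use the
Donsker--Varadhan formula
\begin{equation}\label{eq:DV}
\KL(\mu\,\|\,\mu')=\sup_\Gamma\{\mu\Gamma-\ln\mu'\ee^\Gamma\},
\end{equation}
where $\Gamma$ ranges over the bounded functions or, on a Polish space, over
the bounded continuous ones \cite[Lemma~1.4.3]{DE}.

Let $(K^\theta)_{\theta\in\Theta}$ be Markov kernels on $\Z$. The law of the
chain with kernel $K^\theta$ and initial distribution $\xi$ is
$\PP^\theta_\xi$, or $\PP^\theta_z$ if $\xi=\delta_z$. Our only standing
assumption is that the model is \emph{partially dominated}:
\[
K^\theta((x,y);\dd x'\dd y')=\kappa^\theta\langle y,y'\rangle(x;\dd x')\,
\nu(\dd y')
\]
for a nonnegative kernel $\kappa^\theta$ and a $\sigma$-finite measure $\nu$.
Unlike in \cite{DRS}, $\kappa^\theta$ may vanish. The likelihood, which is the
density of $Y_{1:n}$ under $\PP^\theta_\xi$, is
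\[
p^\theta_\xi(y_{1:n})=\int\xi(\dd x_0\dd y_0)\,
\kappa^\theta\langle y_0,y_1\rangle\cdots
\kappa^\theta\langle y_{n-1},y_n\rangle(x_0;\X).
\]
Replacing $\nu$ by an equivalent measure does not change likelihood ratios, so
we take $\nu$ to be a probability.

\begin{definition}
A \emph{data law} is a shift-invariant ergodic probability $P$ on
$\Y^{\mathbb Z}$ under which the law $P_n$ of $Y_{1:n}$ has a density
$p(y_{1:n})$ with respect to $\nu^{\otimes n}$, for all $n$. It has
\emph{finite entropy} if $\sup_n n^{-1}\KL(P_n\|\nu^{\otimes n})<\infty$. We
denote by $[P]$ the set of all $\theta$ such that $K^\theta$ has an invariant
probability $\pi$ with $\PP^\theta_\pi(Y_{1:n}\in\cdot)=P_n$ for all $n$.
\end{definition}

The well-specified setting of \cite{DRS} is based on the following assumption.
\begin{enumerate}[label=(K-\arabic*)]
\item\label{K1} Each $K^\theta$ has exactly one invariant probability
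$\pi^\theta$.
\end{enumerate}
The stationary chain is then ergodic, so the law $\tilde\PP^\theta$ of its
observations is a data law, and $[\tilde\PP^\thv]$ is the equivalence class
$[\thv]=\{\theta:\tilde\PP^\theta=\tilde\PP^\thv\}$.

Fix a data law $P$. We work with
\[
\Lambda_{\xi,n}(\theta)=\frac1n\ln\frac{p^\theta_\xi(Y_{1:n})}{p(Y_{1:n})},
\]
which is the normalized log-likelihood minus a term free of $\theta$ and $\xi$.
That term converges almost surely to a finite constant if $P$ has finite
entropy \cite{Bar}. Subtracting it spares us all moment conditions.

We say that a Polish topology on $\Z$ is \emph{adapted} to $\theta$ if it
contains the product topology, has the same Borel sets, and makes
$z\mapsto K^\theta(z;\cdot)$ weakly continuous. In that case
$z\mapsto\EE^\theta_z[\Gamma(Z_{0:m})]$ is continuous for every bounded
continuous $\Gamma$, as one sees by integrating out one coordinate at a time.
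The product topology is adapted in most applications. The following lemma,
proved in Appendix~\ref{app:top}, shows that no continuity has to be assumed.

\begin{lemma}\label{lem:top}
Every $\theta$ admits an adapted topology.
\end{lemma}

We fix one for each $\theta$, and compactness in $\Z$ refers to it. Let
$\tau_C=\inf\{k\ge1:Z_k\in C\}$.

\begin{definition}\label{def:infty}
We say that $\theta$ \emph{reproduces $P$ at infinity}, and write
$\theta\in\Theta_\infty(P)$, if for all $m\ge1$, $\eps>0$ and compact
$C\subset\Z$ there is an initial distribution $\xi$ such that
\[
\PP^\theta_\xi(\tau_C\le m)\le\eps\quad\text{and}\quad
\|\PP^\theta_\xi(Y_{1:m}\in\cdot)-P_m\|\le\eps .
\]
\end{definition}

We now define three rates. For $m\ge1$ and a compact, possibly empty, set $C$,
let
\begin{equation}\label{eq:DmC}
D^C_m(\theta)=\sup\Big\{P_mf:\ f\text{ bounded},\
\sup_{z\in\Z}\EE^\theta_z\big[\ee^{f(Y_{1:m})}\one\{\tau_C>m\}\big]\le1\Big\}.
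\end{equation}
This number lies in $[0,\infty]$ and increases with $C$. Set
$D_m=D_m^\emptyset$ and $D^\infty_m=\sup_CD^C_m$. By the Markov property,
applied to $f(y_{1:m})+f'(y_{m+1:m+m'})$, all these sequences are superadditive
in $m$. Hence we may define
\[
D(\theta)=\lim_m\frac{D_m(\theta)}m=\sup_m\frac{D_m(\theta)}m,\qquad
D^\infty(\theta)=\lim_m\frac{D^\infty_m(\theta)}m
=\sup_m\frac{D^\infty_m(\theta)}m .
\]
A \emph{completion} of $P$ is a shift-invariant probability $R$ on
$\Z^{\mathbb Z_+}$ under which $Y_{1:n}$ has law $P_n$ for all $n$. With $R_0$
denoting the law of $Z_0$ under $R$, set
\begin{align*}
H(R,\theta)&=\sup_{m\ge1}\frac1m\KL\big(R(Z_{0:m}\in\cdot)\,\big\|\,
\PP^\theta_{R_0}(Z_{0:m}\in\cdot)\big),\\
H(\theta)&=\inf\{H(R,\theta):R\text{ is a completion of }P\}.
\end{align*}

\subsection{Main result}

\begin{theorem}\label{thm:main}
Consider a partially dominated model, a data law $P$ and $\theta\in\Theta$.
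\begin{enumerate}[label=(\roman*)]
\item\label{it:upper} For every initial distribution $\xi$,
$\limsup_n\Lambda_{\xi,n}(\theta)\le-D(\theta)$, $P$-a.s.
\item\label{it:limit} There is an initial distribution $\zeta^\theta$ such
that, whenever $\xi\ge\eps\zeta^\theta$ for some $\eps>0$,
\[
\lim_{n\to\infty}\Lambda_{\xi,n}(\theta)=-D(\theta),\quad P\text{-a.s.}
\]
A single $\zeta^\theta$, depending only on $K^\theta$ and $\nu$, serves for all
data laws with finite entropy.
\item\label{it:formula} $D(\theta)=\min\{H(\theta),D^\infty(\theta)\}$. If
$D(\theta)<D^\infty(\theta)$, the infimum defining $H(\theta)$ is attained.
\item\label{it:zero} $D(\theta)=0$ if and only if
$\theta\in[P]\cup\Theta_\infty(P)$.
\end{enumerate}
In particular, under \ref{K1} and with $P=\tilde\PP^\thv$,
\begin{equation}\label{eq:argmax}
\argmax_{\theta\in\Theta}\ \lim_{n\to\infty}\Lambda_{\zeta^\theta,n}(\theta)
=[\thv]\cup\Theta_\infty(P),
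\end{equation}
where each limit stands for its almost sure value.
\end{theorem}

Parts \ref{it:upper}, \ref{it:limit} and \ref{it:zero} immediately give the
following criterion.

\begin{corollary}\label{cor:iff}
Assume \ref{K1} and let $P=\tilde\PP^\thv$. Then
$\Theta_\infty(P)\subset[\thv]$ if and only if
$\limsup_n\Lambda_{\xi,n}(\theta)<0$, $P$-a.s., for all $\theta\notin[\thv]$
and all $\xi$. In that case the stationary likelihood satisfies
$\Lambda_{\pi^\theta,n}(\theta)=0$ for $\theta\in[\thv]$, and
$\limsup_n\Lambda_{\pi^\theta,n}(\theta)\le-D(\theta)<0$ for
$\theta\notin[\thv]$, $P$-a.s.
\end{corollary}

\begin{remark}
Every initial distribution is within $\eps$ in total variation of one covered
by \ref{it:limit}. If the limit is known to be the same for all $\xi$, it
equals $-D(\theta)$, and \eqref{eq:argmax} holds for all $\xi$. In general,
some restriction on $\xi$ is unavoidable. The limit depends on $\xi$ for
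periodic chains. It may also fail to exist, since relative entropy rates
between stationary processes need not exist \cite{Shi}, and every stationary
process on a finite alphabet is the observed part of the chain $X_k=Y_{-\infty:k-1}$.
\end{remark}

\begin{remark}
The rate $D$ does not depend on the adapted topology, so neither does the set
$[P]\cup\Theta_\infty(P)$. Inequality \eqref{eq:pinsker} below, with
$C=\emptyset$, bounds the loss explicitly: for all $m\ge1$,
\[
D(\theta)\ge\frac2m\,\inf_\xi\|\PP^\theta_\xi(Y_{1:m}\in\cdot)-P_m\|^2 .
\]
\end{remark}

The proof uses three lemmas. In these and in all proofs, $\theta$ is fixed and
omitted from the notation. A bounded function $F$ on $\Z^{m+1}$ is called
\emph{admissible} if $\EE_z[\ee^{F(Z_{0:m})}]\le1$ for all $z$. Thus $D_m$ is
the supremum of $P_mf$ over the admissible functions $f$ of $y_{1:m}$.

\begin{lemma}\label{lem:block}
If $F$ is admissible on $\Z^{m+1}$, then for all $\xi$ and $n$,
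\[
\EE_\xi\exp\Big(\frac1m\sum_{k=0}^{n-1}F(Z_{k:k+m})\Big)\le1 .
\]
\end{lemma}

\begin{proof}
Let $\Sigma_r$ be the sum of the terms $F(Z_{k:k+m})$ with $k\equiv r$ modulo
$m$. The Markov property gives $\EE_\xi\ee^{\Sigma_r}\le1$, and
$\exp(m^{-1}\sum_r\Sigma_r)\le m^{-1}\sum_r\ee^{\Sigma_r}$ by convexity.
\end{proof}

Let $\mathcal E_n$ be the set of functions $v\ge0$ on $\Y^n$ such that
$\EE_z[v(Y_{1:n})]\le1$ for all $z$. The next two lemmas are proved in
Appendices~\ref{app:cover} and~\ref{app:proj}.

\begin{lemma}\label{lem:cover}
If $v_n\in\mathcal E_n$ for all $n$, then
$\limsup_nn^{-1}\ln v_n(Y_{1:n})\le D$, $P$-a.s.
\end{lemma}

\begin{lemma}\label{lem:proj}
Let $\rho$ be a probability density on $\Y^n$ and let $\alpha,\eta>0$. There
are an initial distribution $\xi$ and $v\in\mathcal E_n$ such that the set
\[
N=\{\rho>0,\ v\cdot(\alpha+p_\xi/\rho)<1/2\}
\]
satisfies $\int_N\rho\,\dd\nu^{\otimes n}\le\eta$.
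\end{lemma}

We also need a compactification. Embed $\Y$ and $\Z$ as Borel subspaces of
compact metric spaces $\bar\Y$ and $\bar\Z$. After replacing $\bar\Z$ by the
closure in $\bar\Z\times\bar\Y$ of the graph of the projection $\Z\to\Y$, we
may assume that this projection extends continuously to $\bar\Z\to\bar\Y$. The
variables $Y_k$ are then defined for paths in $\bar\Z$ as well. We shall use
twice that, by ergodicity, a shift-invariant measure bounded above by $P$ is a
multiple of $P$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Proof of \ref{it:upper}.} Let $f$ be an admissible function of $y_{1:m}$
and set $v_n=\exp(m^{-1}\sum_{k=0}^{n-m}f(y_{k+1:k+m}))$. By
Lemma~\ref{lem:block}, $P_n(v_np_\xi/p)\le1$. By Markov's inequality and the
Borel--Cantelli lemma, $(v_np_\xi/p)(Y_{1:n})\le n^2$ eventually, $P$-a.s. The
ergodic theorem then gives $\limsup_n\Lambda_{\xi,n}\le-P_mf/m$. We conclude by
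taking a sequence of pairs $(m,f)$ along which $P_mf/m\to D$.

\medskip
\emph{Proof of \ref{it:limit}.} Since $\nu$ is a probability on a countably
generated space, \cite[Theorem~5]{Deb} and \cite[Theorem~1]{Bar} provide
probability densities $\rho_n$ on $\Y^n$, depending only on $\nu$, such that
\begin{equation}\label{eq:univ}
n^{-1}\ln\big(p(Y_{1:n})/\rho_n(Y_{1:n})\big)\longrightarrow0,
\quad P\text{-a.s.},
\end{equation}
for every data law with finite entropy. If $P$ does not have finite entropy, we
take $\rho_n=p$, and \eqref{eq:univ} is trivial.

Apply Lemma~\ref{lem:proj} to $\rho_n$ with $\alpha=\ee^{-n^2}$ and
$\eta=\ee^{-n}$. This gives $\xi_n$, $v_n$ and $N_n$, and we set
$\zeta=\sum_{n\ge1}\xi_n/(n(n+1))$. We have
$P_n(N_n\cap\{p\le\ee^{n/2}\rho_n\})\le\ee^{-n/2}$. By the Borel--Cantelli
lemma and \eqref{eq:univ}, almost surely $Y_{1:n}\notin N_n$ and
$\rho_n(Y_{1:n})>0$ for all large $n$, so that
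\[
\frac{p_{\xi_n}(Y_{1:n})}{\rho_n(Y_{1:n})}\ge
\frac1{2v_n(Y_{1:n})}-\ee^{-n^2}.
\]
If $D<\infty$, Lemma~\ref{lem:cover} and \eqref{eq:univ} now give
$\liminf_n\Lambda_{\xi_n,n}\ge-D$. This inequality is trivial if $D=\infty$.
If $\xi\ge\eps\zeta$, then $p_\xi\ge\eps p_{\xi_n}/(n(n+1))$, and the claim
follows from \ref{it:upper}.

\medskip
\emph{Proof of \ref{it:formula}.} Clearly $D\le D^\infty$. If $R$ is a
completion and $f$ is an admissible function of $y_{1:m}$, then
$P_mf\le mH(R,\theta)$ by \eqref{eq:DV}. Hence $D\le H$. It remains to
construct, when $D<D^\infty$, a completion $R$ with $H(R,\theta)\le D$. Note
that $D$ is then finite.

\emph{Step 1: approximate completions.} By \ref{it:limit}, there is a sequence
$\eps_n\to0$ such that the sets $A_n=\{0<p\le\ee^{n(D+\eps_n)}p_\zeta\}$
satisfy $P_n(A_n)\to1$. Let $R^{(n)}$ be the probability whose density with
respect to $\PP_\zeta$ is
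\[
\frac{\one_{A_n}(Y_{1:n})\,p(Y_{1:n})}{P_n(A_n)\,p_\zeta(Y_{1:n})}
\le\ee^{nD+o(n)} .
\]
Under $R^{(n)}$, the law of $Y_{1:n}$ is $P_n(\cdot\mid A_n)$. Let
$\bar R^{(n)}$ be the average over $k=0,\dots,n-1$ of the laws of
$(Z_{k+j})_{j\ge0}$ under $R^{(n)}$. Then, for each $m$,
\begin{equation}\label{eq:tv}
\|\bar R^{(n)}(Y_{1:m}\in\cdot)-P_m\|\longrightarrow0 .
\end{equation}
If $F$ is admissible on $\Z^{m+1}$, Jensen's inequality, the bound on the
density and Lemma~\ref{lem:block} give $(n/m)\bar R^{(n)}F\le nD+o(n)$, that
is,
\begin{equation}\label{eq:key}
\limsup_n\bar R^{(n)}F\le mD .
\end{equation}
We pass to a subsequence along which $\bar R^{(n)}$ converges weakly to a
probability $R$ on the compact space $\bar\Z^{\mathbb Z_+}$. The limit is
shift-invariant and gives $Y_{1:m}$ the law $P_m$ for all $m$.

\emph{Step 2: a path stays in $\Z$ or stays outside $\Z$.} Let $C\subset\Z$ and
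$C'\subset\bar\Z\setminus\Z$ be compact, and let $t>0$. Choose continuous
functions $h_j:\bar\Z\to[0,1]$ decreasing to $\one_{C'}$. The continuous
functions $Kh_j$ decrease to $0$ on $\Z$, hence uniformly on $C$ by Dini's
theorem. Fix $h=h_j$ such that $Kh<\ee^{-t}$ on $C$. The set $\{Kh<\ee^{-t}\}$
is the trace on $\Z$ of an open set $O\subset\bar\Z$. Let
$\chi:\bar\Z\to[0,1]$ be continuous, equal to $1$ on $C$ and to $0$ outside
$O$. Since $\ee^{th}\le1+\ee^th$, the function $t\chi(z_0)h(z_1)-\ln2$ is
admissible. It is continuous on $\bar\Z^2$, so \eqref{eq:key} gives
\[
t\,R(Z_0\in C,\ Z_1\in C')\le D+\ln2 .
\]
Letting $t\to\infty$ and using inner regularity, we get
$R(Z_0\in\Z,\ Z_1\notin\Z)=0$. By stationarity, all the events
$\{Z_k\in\Z\}$ coincide $R$-a.s.\ with $I=\{Z_0\in\Z\}$. Set $a=R(I)$. The
measure $R(I\cap\{(Y_k)\in\cdot\})$ is shift-invariant and bounded above by the
law of $(Y_k)$, hence is $a$ times this law. So $I$ is independent of $(Y_k)$
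under $R$.

\emph{Step 3: $a=1$.} Fix $m$, a compact set $C\subset\Z$ and $\eps>0$. Let
$f_1$ and $f_2$ satisfy the constraint in \eqref{eq:DmC} for $\emptyset$ and
for $C$, respectively. For $t$ large enough,
\[
F_2(z_{0:m})=f_2(y_{1:m})-t\max_{1\le k\le m}\one_C(z_k)-\eps
\]
is admissible, because
$\EE_z\ee^{F_2}\le\ee^{-\eps}(1+\ee^{\sup f_2-t})$. By convexity, so is
\[
F=\chi(z_0)f_1(y_{1:m})+(1-\chi(z_0))F_2(z_{0:m})
\]
for every continuous $\chi:\bar\Z\to[0,1]$. We have
$RF\le\liminf_n\bar R^{(n)}F$. Indeed, if $f_1$ and $f_2$ are replaced by
continuous functions on $\bar\Y^m$, then $F$ is bounded and lower
semicontinuous on $\bar\Z^{m+1}$ and this is the portmanteau theorem. The
general case follows by approximating $f_1$ and $f_2$ in $L^1(P_m)$ and using
\eqref{eq:tv}. Thus $RF\le mD$ by \eqref{eq:key}.

Now let $\chi$ tend to $\one_\Z$ in $L^1(R_0)$. Outside $I$ the path never
visits $C$, and $I$ is independent of the observations. Therefore
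\[
aP_mf_1+(1-a)(P_mf_2-\eps)\le mD .
\]
Suppose that $a<1$. Optimizing over $f_1$, $f_2$, $C$ and $\eps$, dividing by
$m$ and letting $m\to\infty$, we obtain $aD+(1-a)D^\infty\le D$. This
contradicts $D<D^\infty$.

\emph{Step 4: the entropy of $R$.} Since $a=1$, $R$ is a completion, and the
weak convergence takes place in the subspace $\Z^{\mathbb Z_+}$. Let $\Gamma$
be bounded and continuous on $\Z^{m+1}$. The function
$F(z_{0:m})=\Gamma(z_{0:m})-\ln\EE_{z_0}\ee^{\Gamma(Z_{0:m})}$ is bounded,
continuous and admissible. By Jensen's inequality and \eqref{eq:key},
\[
R\Gamma-\ln\EE_{R_0}\ee^{\Gamma(Z_{0:m})}\le RF\le mD .
\]
By \eqref{eq:DV}, $H(R,\theta)\le D$.

\medskip
\emph{Proof of \ref{it:zero}.} A completion satisfies $H(R,\theta)=0$ if and
only if $R=\PP_{R_0}$, and $R_0$ is then invariant. So such a completion exists
if and only if $\theta\in[P]$. In view of \ref{it:formula}, it remains to show
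that $D^\infty=0$ if and only if $\theta\in\Theta_\infty(P)$.

Fix $m$ and a compact set $C$. Let $W=Y_{1:m}$ if $\tau_C>m$, and let $W$ be an
additional point $\dagger$ otherwise. Set
$d=\inf_\xi\|\PP_\xi(W\in\cdot)-P_m\|$. Definition~\ref{def:infty} says that
$d=0$ for all $m$ and $C$. If $d=0$, every $f$ in \eqref{eq:DmC} satisfies
$P_m\ee^f\le1$, hence $P_mf\le0$, and so $D^C_m=0$.

Suppose that $d>0$. The densities of the laws $\PP_\xi(W\in\cdot)$ form a
convex subset of $L^1(\nu^{\otimes m}+\delta_\dagger)$ at distance $2d$ from
the density of $P_m$. The Hahn--Banach theorem gives a function $\varphi$ with
values in $[0,1]$ such that $\EE_z\varphi(W)\le P_m\varphi-d$ for all $z$. Let
$f=4d(\varphi-P_m\varphi)+2d^2$. By Hoeffding's lemma,
\[
\EE_z\big[\ee^{f(Y_{1:m})}\one\{\tau_C>m\}\big]\le\EE_z\ee^{f(W)}
\le\exp\big(-4d^2+2d^2+(4d)^2/8\big)=1 .
\]
Hence
\begin{equation}\label{eq:pinsker}
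D^C_m\ge P_mf=2d^2>0 .
\end{equation}
This proves \ref{it:zero}. Finally, \eqref{eq:argmax} holds because $D\ge0$ on
$\Theta$ and $D(\thv)=0$.
\end{proof}

\subsection{The filter with a prescribed initial distribution}

For a given $\xi$, a parameter in $\Theta_\infty(P)$ may or may not be a
maximizer. We now show that, unless it belongs to $[P]$, it can be one only if
its filter goes to infinity. For a probability $\mu$ on $\Z$ and $y'\in\Y$,
define the Bayes update $\Psi^\theta(\mu,y')$ by
\[
\Psi^\theta(\mu,y')h=\frac1{p^\theta_\mu(y')}\int\mu(\dd x\dd y)\,
\kappa^\theta\langle y,y'\rangle(x;\dd x')\,h(x',y'),
\]
with $\Psi^\theta(\mu,y')=\mu$ if $p^\theta_\mu(y')\in\{0,\infty\}$.

Let $\mathcal F_k=\sigma(Y_{1:k})$ for all $k\ge0$, or
$\mathcal F_k=\sigma(Y_{-\infty:k})$ for all $k\ge0$. Let $r_k$ be the
conditional density of $Y_{k+1}$ given $\mathcal F_k$ under $P$. In the second
case we assume that it exists, which is true for $P=\tilde\PP^\thv$. A
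\emph{filter} is a sequence of random probabilities on $\Z$ such that $\Pi_0$
is $\mathcal F_0$-measurable and $\Pi_{k+1}=\Psi^\theta(\Pi_k,Y_{k+1})$,
$P$-a.s. Set
\[
\Lambda_n=\frac1n\sum_{k=0}^{n-1}
\ln\frac{p^\theta_{\Pi_k}(Y_{k+1})}{r_k(Y_{k+1})},\qquad
\mu_n=\frac1n\sum_{k=0}^{n-1}\Pi_k .
\]
In the first case, $\Pi_0$ is a fixed distribution $\xi$ and
$\Lambda_n=\Lambda_{\xi,n}(\theta)$ almost surely.

\begin{theorem}\label{thm:filter}
Let $\theta\notin[P]$ and let $(\Pi_k)$ be a filter. Then, $P$-a.s., for every
sequence $n_j\to\infty$,
\[
\liminf_j\Lambda_{n_j}\ge0\quad\Longrightarrow\quad
\lim_j\mu_{n_j}(C)=0\ \text{ for every compact }C\subset\Z .
\]
In particular, $\limsup_n\Lambda_n<0$ almost surely on the event that
$\liminf_n\mu_n(C)>0$ for some compact set $C$.
\end{theorem}

\begin{proof}
Let $d_k=\frac12\int|p_{\Pi_k}-r_k|\,\dd\nu$ and
$\bar d_n=n^{-1}\sum_{k<n}d_k$. Since
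\[
\int\sqrt{p_{\Pi_k}r_k}\,\dd\nu\le(1-d_k^2)^{1/2}\le\ee^{-d_k^2/2},
\]
the sequence $\exp(\frac n2\Lambda_n+\frac12\sum_{k<n}d_k^2)$ is a nonnegative
supermartingale. It is almost surely bounded, so
\begin{equation}\label{eq:hell}
\limsup_n\,(\Lambda_n+\bar d_n^{\,2})\le0,\quad P\text{-a.s.}
\end{equation}

Let $\varphi:\Y\to[0,1]$ and $h:\Z\to[0,1]$, and view $\varphi$ also as a
function on $\Z$. The integral of $y\mapsto\varphi(y)\Psi(\Pi_k,y)h$ against
the density $p_{\Pi_k}$ is $\Pi_kK(\varphi h)$. Its integral against $r_k$ is
the conditional expectation of $\varphi(Y_{k+1})\Pi_{k+1}h$ given
$\mathcal F_k$. These two integrals differ by at most $d_k$. By the strong law
for bounded martingale differences, for all $\mathcal F_k$-measurable
$w_k\in[0,1]$, almost surely,
\begin{equation}\label{eq:mart}
\Big|\frac1n\sum_{k<n}w_k\big\{\varphi(Y_{k+1})\Pi_{k+1}h
-\Pi_kK(\varphi h)\big\}\Big|\le\bar d_n+o(1).
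\end{equation}
The choice $w_k=\varphi=1$ gives
\begin{equation}\label{eq:inv}
|\mu_nh-\mu_nKh|\le\bar d_n+o(1).
\end{equation}
Next, given $\varphi_1,\dots,\varphi_m:\Y\to[0,1]$, set $h_m=1$ and
$h_{i-1}=K(\varphi_ih_i)$, so that $h_0(z)=\EE_z\prod_i\varphi_i(Y_i)$. For
each $i=1,\dots,m$, apply \eqref{eq:mart} to $\varphi_i$, $h_i$ and
$w_k=\prod_{l=1}^{i-1}\varphi_l(Y_{k-i+1+l})$, with $w_k=0$ for $k<i-1$. The
$m$ averages telescope up to $O(1/n)$, and the ergodic theorem gives
\begin{equation}\label{eq:obs}
\Big|\EE_{\mu_n}\prod_{i=1}^m\varphi_i(Y_i)
-P_m(\varphi_1\otimes\dots\otimes\varphi_m)\Big|\le m\bar d_n+o(1).
\end{equation}
By separability, \eqref{eq:inv} and \eqref{eq:obs} hold on a single event of
probability one for all $m$ and all $h$ and $\varphi_i$ that extend
continuously to $\bar\Z$ and $\bar\Y$. Fix an outcome in this event for which
\eqref{eq:hell} also holds.

Suppose that $\liminf_j\Lambda_{n_j}\ge0$, so that $\bar d_{n_j}\to0$, and that
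$\limsup_j\mu_{n_j}(C)>0$ for a compact set $C$. Along a subsequence,
$\mu_{n_j}$ converges weakly on $\bar\Z$ to a probability $\bar\mu$ with
$\bar\mu(C)>0$. Let $\mu\ne0$ be the restriction of $\bar\mu$ to $\Z$. Open
subsets of $\Z$ are traces of open subsets of $\bar\Z$, so the portmanteau
theorem and Fatou's lemma give
\begin{equation}\label{eq:lsc}
\mu u\le\liminf_j\mu_{n_j}u\quad\text{for all bounded continuous }u\ge0
\text{ on }\Z .
\end{equation}
Taking $u=Kh$ and using \eqref{eq:inv}, we get $\mu Kh\le\bar\mu h$ for all
continuous $h:\bar\Z\to[0,1]$. Hence $\mu K\le\bar\mu$, and so $\mu K\le\mu$
because $\mu K$ is carried by $\Z$. The two measures have the same mass. Thus
$\pi=\mu/\mu(\Z)$ is an invariant probability.

Similarly, \eqref{eq:lsc} and \eqref{eq:obs} give
$\mu(\Z)\,\EE_\pi\prod_i\varphi_i(Y_i)\le
P_m(\varphi_1\otimes\dots\otimes\varphi_m)$ for continuous
$\varphi_i:\bar\Y\to[0,1]$. This extends to indicators of Borel sets, one
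factor at a time, and then from finite unions of rectangles to all Borel sets
by the monotone class theorem. So the stationary observation law under $\pi$ is
at most $P/\mu(\Z)$, and it equals $P$ by ergodicity. This contradicts
$\theta\notin[P]$.
\end{proof}

In this notation, the second assumption of \cite{DRS} requires the following of
every $\theta\neq\thv$, with $P=\tilde\PP^\thv$ and
$\mathcal F_k=\sigma(Y_{-\infty:k})$.
\begin{enumerate}[label=(K-\arabic*),start=2]
\item\label{K2} For some probability kernel $\Phi$, the sequence
$\Pi_k=\Phi(Y_{-\infty:k};\cdot)\otimes\delta_{Y_k}$ is a filter.
\end{enumerate}
Their criterion, centered at its value at $\thv$, is
\[
\ell(\theta)=\int\ln\frac{p^\theta_{\Pi_0}(Y_1)}{r_0(Y_1)}\,\dd P
\in[-\infty,0].
\]

\begin{corollary}\label{cor:DRS}
If \ref{K2} holds at $\theta$ and $\ell(\theta)=0$, then $\theta\in[P]$.
\end{corollary}

\begin{proof}
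By the ergodic theorem, $\Lambda_n\to0$ and $\mu_n(C)\to\int\Pi_0(C)\,\dd P$
almost surely. The last limit is positive for some compact $C$, since
probabilities on a Polish space are tight. Apply Theorem~\ref{thm:filter}.
\end{proof}

\begin{remark}
Under \ref{K1}, this is the inclusion $\argmax\ell\subset[\thv]$ in the main
theorem of \cite{DRS}. The opposite inclusion is immediate if, for
$\theta\in[\thv]$, one takes for $\Phi$ the conditional law of $X_0$ given
$Y_{-\infty:0}$ in the stationary chain with parameter $\theta$. Some such
choice is needed. Let $X_{k+1}=1-X_k\in\{0,1\}$, let $Y_k$ be Bernoulli with
mean $\theta_{X_k}$, and take the equivalent parameters $\thv=(1/4,3/4)$ and
$\theta=(3/4,1/4)$. The phase is a function of the past. The Dirac mass at the
wrong phase satisfies \ref{K2} and gives $\ell(\theta)<0$.
\end{remark}

\section{Application to hidden Markov models}\label{sec:hmm}

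\subsection{A condition on the emission kernel}

Suppose that the product topology is adapted to $\theta$ and that
\begin{equation}\label{eq:emission}
K^\theta(z;\dd x'\dd y')=Q^\theta(z;\dd x')\,G^\theta(x';\dd y').
\end{equation}
This covers all HMMs with weakly continuous transition and emission kernels,
and also the models of Section~\ref{sec:od}. For a Borel set $B\subset\Y$, let
\[
\gamma^\theta(B)=\inf_{C\subset\X\text{ compact}}\ \sup_{x\notin C}
G^\theta(x;B),
\]
where an empty supremum is $0$.

\begin{proposition}\label{prop:emission}
Let $P$ be a data law.
\begin{enumerate}[label=(\alph*)]
\item\label{it:a} If $\gamma^\theta(B)<P_1(B)$ for some $B$, then
$D^\infty(\theta)>0$. Hence $D(\theta)=0$ if and only if $\theta\in[P]$.
\item\label{it:b} If $\gamma^\theta(B)=0<P_1(B)$ for some $B$, then
$D^\infty(\theta)=\infty$. Hence $D(\theta)=\min_RH(R,\theta)$, the minimum
being over all completions of $P$.
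\end{enumerate}
\end{proposition}

\begin{proof}
By inner regularity we may assume that $B$ is compact. For a compact set
$C\subset\X$ and $t>0$,
\begin{align*}
\EE_z\big[\ee^{t\one_B(Y_1)}\one\{\tau_{C\times B}>1\}\big]
&\le1+(\ee^t-1)\,\PP_z(X_1\notin C,\ Y_1\in B)\\
&\le1+(\ee^t-1)\sup_{x\notin C}G(x;B).
\end{align*}
Hence $D^\infty\ge tP_1(B)-\ln(1+(\ee^t-1)\gamma(B))$. Take $t$ small for
\ref{it:a} and let $t\to\infty$ for \ref{it:b}. The remaining assertions follow
from Theorem~\ref{thm:main}.
\end{proof}

The hidden chain need not be irreducible, have a transition density, or
converge to equilibrium. Part \ref{it:b} applies, for instance, if $\X$ is
compact or if the observations go to infinity with the hidden state. When it
holds for all $\theta$, it also identifies the maximizing set in a misspecified
model: this is the set of minimizers of $\theta\mapsto\min_RH(R,\theta)$.

\subsection{A reflected random walk}

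Consider the model \eqref{eq:walk} with $\theta=(c,s)$, where $s$ is continuous
and has a limit $s(\infty)\in[-\infty,\infty]$. The drift is negative, so
\ref{K1} holds \cite{Loy}. The product topology is adapted, by dominated
convergence.

\begin{proposition}\label{prop:walk}
We have $\theta\in\Theta_\infty(P)$ if and only if $s(\infty)$ is finite and
$P$ is the law of the i.i.d.\ sequence $(s(\infty)+V_k)$. Suppose that this is
the case, that $s$ is constant on some interval $[x_0,\infty)$, and that
$\ln\PP(U_1\ge u)=o(u)$ as $u\to\infty$. Then $\Lambda_{\xi,n}(\theta)\to0$,
$P$-a.s., for every $\xi$.
\end{proposition}

\begin{proof}
Let $\theta\in\Theta_\infty(P)$ and fix $m$. Let $\xi_j$ be given by
Definition~\ref{def:infty} with $C=[0,j]\times[-j,j]$ and $\eps=1/j$. Under
$\PP_{\xi_j}$, the law of $Y_{1:m}$ converges to $P_m$ and is tight. Hence
$\min_{1\le k\le m}X_k\to\infty$ in probability, and $Y_{1:m}$ converges in law
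to $(s(\infty)+V_k)_{1\le k\le m}$ in $[-\infty,\infty]^m$. This identifies
$P_m$ and shows that $s(\infty)$ is finite.

Conversely, start the chain at $X_0=j$ and let $j\to\infty$. Then
$\min_{1\le k\le m}X_k\to\infty$ almost surely. Since translations are
continuous in $L^1(\mathbb R)$, the law of $Y_{1:m}$ converges in total
variation to that of $(s(\infty)+V_k)_{1\le k\le m}$.

For the last assertion, consider the event
\[
E_n=\Big\{U_1\ge x_0+(c+1)n,\ \min_{2\le k\le n}\sum_{i=2}^kU_i\ge-n\Big\}.
\]
The tail condition and the strong law give $\PP(E_n)=\ee^{-o(n)}$. On $E_n$ we
have $X_k\ge\sum_{i\le k}(U_i-c)\ge x_0$ for $1\le k\le n$, so the conditional
law of $Y_{1:n}$ given $E_n$ is $P_n$. Thus $p_\xi\ge\PP(E_n)\,p$ almost
everywhere, and $\liminf_n\Lambda_{\xi,n}\ge0$.
Theorem~\ref{thm:main}\ref{it:upper} gives the matching upper bound.
\end{proof}

If $s(x)=ax$, then $s(\infty)$ is finite only for $a=0$, and the stationary
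observations are then $(V_k)$. Hence $\Theta_\infty(P)\subset[P]$, and
Corollary~\ref{cor:iff} applies. The conditions of continuity, positivity and
decay that \cite{DRS} places on the two noise densities are not needed for the
identification step.

Now let $s(x)=b+a\min(x,1)$ and $a_\star=0$, as in Example~\ref{ex:walk}. The
stationary law of $X_0$ charges $\{0\}$ because the drift is negative, and it
charges $[1,\infty)$ because $U_1$ is unbounded above. If $s(X_0)+V_0$ has the
law of $b_\star+V_0$, a comparison of characteristic functions near the origin
shows that $s(X_0)=b_\star$ almost surely. Hence $[\thv]=\{a=0,\ b=b_\star\}$.
By Proposition~\ref{prop:walk} and Theorem~\ref{thm:main}, for every $\xi$, we
have $\Lambda_{\xi,n}(\theta)\to0$ if $a+b=b_\star$, and
$\limsup_n\Lambda_{\xi,n}(\theta)<0$ otherwise. So the set $\Theta_\infty(P)$
cannot be removed from \eqref{eq:argmax}, even for the stationary likelihood of
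an HMM with Gaussian observation noise.

\section{Application to observation-driven models}\label{sec:od}

\subsection{Identifiability without invertibility}

An observation-driven model has the form \eqref{eq:emission} with
$Q^\theta((x,y);\cdot)=\delta_{\psi^\theta_y(x)}$. We assume that
$(x,y)\mapsto\psi^\theta_y(x)$ is continuous and that
$x\mapsto G^\theta(x;\cdot)$ is weakly continuous, so that the product topology
is adapted. For $\xi=\delta_{(x,y)}$, the likelihood is computed from the
recursion
\[
\hat X_1=\psi^\theta_y(x),\qquad\hat X_{k+1}=\psi^\theta_{Y_k}(\hat X_k).
\]
In \cite{DRS}, this recursion is required to converge when its starting time
goes to $-\infty$. A recurrence property is enough.

\begin{proposition}
Let $\theta\notin[P]$ and $\xi=\delta_{(x,y)}$. Then
$\limsup_n\Lambda_{\xi,n}(\theta)<0$, $P$-a.s., on the event that
$\liminf_nn^{-1}\sum_{k=1}^n\one_C(\hat X_k)>0$ for some compact $C\subset\X$.
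\end{proposition}

\begin{proof}
If the likelihood vanishes at some time, it vanishes from then on. Otherwise,
almost surely, $\Pi_k=\delta_{(\hat X_k,Y_k)}$ for all $k\ge1$. Choose compact
sets $B_j\subset\Y$ with $P_1(B_j)\to1$. On the event in the statement, the
ergodic theorem gives $\liminf_n\mu_n(C\times B_j)>0$ for large $j$, and
Theorem~\ref{thm:filter} applies.
\end{proof}

Proposition~\ref{prop:emission} often removes even this condition. For example,
let $\X=[\omega,\infty)$ with $\omega>0$, and let $G^\theta(x;\cdot)$ be the
centered Gaussian law with variance $x$ or the Poisson law with mean $x$. Then
$\gamma^\theta(B)=0$ for all bounded $B$. Hence, for every continuous link
function, every $\theta\notin[P]$ is rejected at an exponential rate from every
initial distribution.

\subsection{An example without a stationary filter}

In Example~\ref{ex:sign}, the variables $X_2,X_3,\dots$ are i.i.d.\ with mean
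$\theta$, and $Y_k=X_kX_{k+1}$. So \ref{K1} holds and $[\thv]=\{\thv,-\thv\}$.
Since $\X$ is compact, this is the maximizing set.

We check that \ref{K2} fails for $\thv=0$ and $\theta\ne0$. The data are then
i.i.d.\ uniform signs. Suppose that $\Phi$ exists, and let
$u_k\in[-\infty,\infty]$ be $Y_k$ times the logarithm of the odds of $1$
against $-1$ under $\Phi(Y_{-\infty:k};\cdot)$. The filtering equation reads
\[
u_{k+1}=Y_{k+1}u_k+\lambda,\qquad\lambda=\ln\frac{1+\theta}{1-\theta}\ne0 .
\]
With $S_k=Y_1\cdots Y_k$, this gives $S_ku_k=u_0+\lambda\sum_{j=1}^kS_j$. The
$S_j$ are i.i.d.\ uniform signs, so $|u_k|\to\infty$ in probability. By
stationarity, $|u_0|=\infty$ almost surely. The signs $\sigma_k$ of $u_k$
therefore satisfy $\sigma_0=Y_0Y_{-1}\cdots Y_{-k}\,\sigma_{-k-1}$. As $Y_{-k}$
is centered and independent of the other factors, the conditional expectation
of $\sigma_0$ given $Y_{-k+1:0}$ is zero for all $k\ge1$. But $\sigma_0$ is a
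function of $Y_{-\infty:0}$, so martingale convergence gives $\sigma_0=0$,
which is impossible.

\appendix

\section{Postponed proofs}\label{sec:app}

\subsection{Proof of Lemma~\ref{lem:top}}\label{app:top}

We use two facts from \cite[Theorem~13.11 and Lemma~13.3]{Kec}. A Borel map
from a Polish space to a second countable space becomes continuous for some
finer Polish topology with the same Borel sets. The topology generated by
countably many such refinements is again Polish, with the same Borel sets.

Let $\mathcal T_0$ be the product topology. Given $\mathcal T_i$, the map
$z\mapsto K(z;\cdot)$ is Borel from $\Z$ to the Polish space of probabilities
on $(\Z,\mathcal T_i)$. Let $\mathcal T_{i+1}\supset\mathcal T_i$ be a
refinement that makes it continuous, and let $\mathcal T$ be generated by all
the $\mathcal T_i$. A set $O\in\mathcal T$ is the increasing union of its
$\mathcal T_i$-interiors $O_i$. Each $K(\cdot\,;O_i)$ is lower semicontinuous
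for $\mathcal T_{i+1}$, so $K(\cdot\,;O)=\sup_iK(\cdot\,;O_i)$ is lower
semicontinuous for $\mathcal T$. By the portmanteau theorem, $\mathcal T$ is
adapted. \qed

\subsection{Proof of Lemma~\ref{lem:cover}}\label{app:cover}

The i.i.d.\ version of this argument is in \cite[Section~3.3]{DS}. Suppose
that, for some finite $a>D$, the event
$\{\limsup_nn^{-1}\ln v_n(Y_{1:n})>a\}$ has positive probability. By
ergodicity, almost every path has a forward shift in this event. Set
\[
\bar v_n(y_{1:n})=\frac1n\sum_{j=0}^{n-1}v_{n-j}(y_{j+1:n}),\qquad
B_n=\{\bar v_n\ge\ee^{an}\}.
\]
Then $Y_{1:n}\in B_n$ infinitely often, $P$-a.s. On the other hand,
$\bar v_n\in\mathcal E_n$ by the Markov property, so
\begin{equation}\label{eq:Bn}
\sup_z\PP_z(Y_{1:n}\in B_n)\le\ee^{-an}.
\end{equation}

Let $\beta(t)=-t\ln t-(1-t)\ln(1-t)$. Choose $\eps>0$ and an integer $l\ge2$
such that $b=a(1-2\eps)-2\beta(1/l)>D$. Call a time $k$ \emph{good} if
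$Y_{k+1:k+n}\in B_n$ for some $n\in[l,M]$, where $M$ is so large that this has
$P$-probability greater than $1-\eps$. Let $\mathcal J_N$ be the set of
families of disjoint subintervals of $\{1,\dots,N\}$, each of length at least
$l$, whose total length is at least $(1-2\eps)N$. Let $T_N$ be the set of
$y_{1:N}$ for which some family in $\mathcal J_N$ satisfies $y_J\in B_{|J|}$
for all its intervals $J$.

We have $P_N(T_N)\to1$. To see this, start at $k=0$ and proceed as follows
while $k\le N-M$. If $k$ is good, select a corresponding interval
$\{k+1,\dots,k+n\}$ and move to $k+n$. Otherwise move to $k+1$. The number of
points left uncovered is at most $M$ plus the number of times in
$\{0,\dots,N-1\}$ that are not good. By the ergodic theorem, this is almost
surely at most $2\eps N$ for large $N$.

A family in $\mathcal J_N$ is determined by its set of left endpoints and its
set of right endpoints, each of which has at most $N/l$ elements. Hence
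$|\mathcal J_N|\le\ee^{2N\beta(1/l)}$. By \eqref{eq:Bn}, the Markov property
and a union bound, $\PP_z(Y_{1:N}\in T_N)\le\ee^{-bN}$ for all $z$. So
$bN\one_{T_N}-\ln2$ is admissible, and
\[
ND\ge D_N\ge bN\,P_N(T_N)-\ln2 .
\]
Letting $N\to\infty$ gives $D\ge b$, a contradiction. \qed

\subsection{Proof of Lemma~\ref{lem:proj}}\label{app:proj}

This is a regularized form of the reverse information projection
\cite{LGH,LRR}. Write $\langle u\rangle=\int u\rho\,\dd\nu^{\otimes n}$, and
consider on $\{\rho>0\}$ the convex set $\mathcal U$ of all functions
$\alpha+p_\xi/\rho$. Each $u\in\mathcal U$ satisfies $u\ge\alpha$ and
$\langle u\rangle\le1+\alpha$, so $L=\sup_{u\in\mathcal U}\langle\ln u\rangle$
is finite. Let $(u_j)$ be a maximizing sequence. By Jensen's inequality,
\[
\ln\cosh\Big(\frac{\langle|\ln u_i-\ln u_j|\rangle}2\Big)
\le\Big\langle\ln\frac{u_i+u_j}{2\sqrt{u_iu_j}}\Big\rangle
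\le L-\frac{\langle\ln u_i\rangle+\langle\ln u_j\rangle}2 .
\]
Hence $\ln u_j$ converges in $L^1(\rho\,\dd\nu^{\otimes n})$ to a function
$\ln u_*$, with $u_*\ge\alpha$ and $\langle\ln u_*\rangle=L$.

Let $u\in\mathcal U$ and $0<t\le1/2$. Fatou's lemma gives
$\langle\ln((1-t)u_*+tu)\rangle\le L$, that is,
\[
\big\langle t^{-1}\ln(1-t+tu/u_*)\big\rangle\le0 .
\]
The integrand is at least $-2\ln2$ and tends to $u/u_*-1$ as $t\to0$. A second
use of Fatou's lemma gives $\langle u/u_*\rangle\le1$.

Set $v=1/u_*$ on $\{\rho>0\}$ and $v=0$ elsewhere. For every $z$,
\[
\EE_z[v(Y_{1:n})]\le\big\langle(\alpha+p_{\delta_z}/\rho)/u_*\big\rangle\le1,
\]
so $v\in\mathcal E_n$. Finally, $vu_j\to1$ in probability under
$\rho\,\dd\nu^{\otimes n}$. It suffices to take for $\xi$ the initial
distribution that defines $u_j$, with $j$ large. \qed

\end{document}
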